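# Private Information Retrieval from Joint Systematic MDS-Coded Storage with Arbitrary Storage Patterns: Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ files are encoded jointly by a linear $(N,K)$ MDS array code, with $N>K\ge2$, and stored on $N$ non-colluding servers. The *storage pattern* of a systematic code records how much of each file lies on each systematic server. Xu, Shi, Lan and Fang bounded the private information retrieval (PIR) capacity for two particular patterns. We ask how the capacity depends on the pattern.

We first show that, on any linear MDS code, no zero-error scheme, linear or not, has rate above $C^*=1-(1-\frac1M)\frac KN$. We then find all patterns that attain $C^*$ at some finite file size. For $M\ge3$, every pattern does so if $M\mid K$ and $N\le K+K/M$, and no pattern does otherwise. For $M=2$, every pattern does so unless $K=2t+1$ and $N=K+1$. In that case a pattern attains $C^*$ exactly when no $t+1$ systematic servers together hold more than $t$ servers' worth of one file. Finally, for $K=Mt+1$ with one server shared by all files, we determine the capacity of scalar MDS codes at suitable file sizes, provided that $N-K\le t$ and $(M-2)(N-K)\le t$.

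## I. Introduction

Private information retrieval [1] lets a user download one of $M$ files without telling any single server which one. The rate of a scheme is the file size divided by the download, and the largest rate is the capacity. Sun and Jafar [2] found the capacity for replicated storage. When each file is encoded separately by an $[N,K]$ MDS code, Banawan and Ulukus [3] showed that the capacity is $C_\oplus=\frac{1-K/N}{1-(K/N)^M}$.

Sun and Tian [4] exceeded $C_\oplus$ by encoding the files jointly, for $(M,N,K)=(2,nt,2t)$ and $(M,(M+1)t,Mt)$. Tradeoffs between storage and download without the MDS requirement were studied in [6], [7]. Recently Xu, Shi, Lan and Fang [5] introduced storage patterns and analyzed two of them.

- In the *block pattern*, $K=Mt$ and each file fills $t$ servers. They proved the upper bound
$$C^*=1-\Big(1-\frac1M\Big)\frac KN$$
and achieved it for $N\le K+t$.
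- In the *shared pattern*, $K=Mt+1$, each file fills $t$ servers, and server $K$ is divided equally among the files. Here their upper and lower bounds differ.

The converse proofs in [5] use the fact that knowing a file reveals whole servers. This fails for a general pattern. Since the designer of a system is free to choose the pattern, two questions arise.

1. Is there a limit that applies to all storage patterns, and which patterns attain it?
2. When $M\nmid K$, does the shared pattern lose anything?

### A. Contributions

Throughout, storage codes are linear, $M\ge2$, $N>K\ge2$, and $r=N-K$. Servers may answer with arbitrary functions of their data.

(i) We prove that $C^*$ bounds the rate on every linear MDS array code, systematic or not (Theorem 2). The proof rests on an entropy inequality for randomly coupled distributions (Lemma 1). Its doubling step is that of channel polarization [8] and of Geng and Nair [9]. For non-random distributions, inequalities of this type on finite groups are due to Christ [10] and to Lau and Nair [11].

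(ii) We determine which patterns attain $C^*$ at some finite file size (Theorem 10 and Table I). The positive result for $M\ge3$ follows from [5] by convexity. For two files we give a new construction, which extends the cyclic shifts of [4]. In the one two-file case where the pattern matters, we determine the loss in $1/C^{(s)}$, at the best file size, to within a factor $5/2$.

(iii) For the shared pattern we improve Construction 3 of [5] throughout its range $r\le t$. The new scheme is optimal for scalar MDS codes, which are the codes used in [5], whenever also $(M-2)r\le t$ (Theorems 6 and 9). If in addition $r=1$, it is optimal over all codes with this pattern.

**Table I.** Patterns that attain $C^*$. Each server stores $\ell$ symbols.

| Files | Parameters | Patterns attaining $C^*$ |
|---|---|---|
| $M\ge3$ | $M$ divides $K$, and $r\le K/M$ | all |
| $M\ge3$ | otherwise | none |
| $M=2$ | $K$ even, or $r\ge2$ | all |
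| $M=2$ | $K=2t+1$ and $r=1$ | those in which any $t+1$ systematic servers hold at most $t\ell$ symbols of each file |

### B. Organization

Section II fixes the model and Section III proves the upper bounds. Section IV gives the constructions and the classification. Section V states what remains open.

## II. System Model

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Vectors are rows, and logarithms have base $q$. For a finite abelian group $T$ we put $\dim T=\log|T|$.

### A. Joint MDS-Coded Storage

The files $W_1,\dots,W_M$ are independent and uniform on $\mathbb F_q^L$, and $ML=K\ell$. Server $j$ stores a linear function $\mathbf c_j\in E=\mathbb F_q^\ell$ of the files. The code is *MDS* if any $K$ of the $\mathbf c_j$ determine all files. Any $K$ of them are then independent and uniform.

The code is *systematic with pattern* $\mathcal P=(p_{\theta,i})\in\mathbb N^{M\times K}$ if $W_\theta=(W_{\theta,1},\dots,W_{\theta,K})$ with $W_{\theta,i}\in\mathbb F_q^{p_{\theta,i}}$, and $\mathbf c_i=(W_{1,i},\dots,W_{M,i})$ for $i\le K$. The parity servers then store
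$$\mathbf c_j=\sum_{i\le K}\mathbf c_iB_{i,j},\qquad j>K,$$
and the MDS property makes each $B_{i,j}$ invertible. The code is *scalar* if every $B_{i,j}$ is a multiple of the identity. We write $E=\bigoplus_\theta U_{i,\theta}$, where $U_{i,\theta}$ carries $W_{\theta,i}$, and we denote the corresponding projections by $\Pi_{i,\theta}$.

### B. PIR Model

To retrieve $W_\theta$, the user draws queries $(Q^{(1)}_\theta,\dots,Q^{(N)}_\theta)$ from a finite set, independently of the files. A value of positive probability is called a *$\theta$-tuple*. Server $j$ returns $A^{(j)}_\theta$, a fixed function of its query and $\mathbf c_j$. There are two requirements.

- *Correctness:* the queries and answers determine $W_\theta$.
- *Privacy:* for each $j$, the law of $Q^{(j)}_\theta$ does not depend on $\theta$.

All entropies involving answers are conditioned on the queries, and we omit this from the notation. By privacy, $H(A_\theta^{(j)}\mid Z)$ does not depend on $\theta$ for any function $Z$ of the files, so we drop $\theta$ in such terms. Put $\beta_j=H(A^{(j)})$, $\beta(\Gamma)=\sum_{j\in\Gamma}\beta_j$ and $D=\beta([N])$. The rate is $R=L/D$. Correctness gives
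$$D\ \ge\ H(A_\theta^{[N]})=L+H(A_\theta^{[N]}\mid W_\theta).\tag{1}$$
The download measures of [4], [5] are at least $D$, and in our constructions we count transmitted symbols. Our results therefore hold for those measures too.

As in [5], $C^{(s)}(\mathcal P)$ is the supremum of $R$ over all systematic MDS codes with pattern $\mathcal P$ and all schemes. It is a maximum. Indeed, there are finitely many codes, and a query matters only through the partition of $E$ into the fibres of the answer, so minimizing $D$ is a finite linear program.

**Definition.** A pattern $\mathcal P$ *attains* $C^*$ if $C^{(s)}(a\mathcal P)=C^*$ for some integer $a\ge1$.

A code over $\mathbb F_{q^a}$ with pattern $\mathcal P$ is a code over $\mathbb F_q$ with pattern $a\mathcal P$. We may therefore enlarge the field in constructions.

## III. Upper Bounds on the Capacity

Privacy fixes the law of each query, but the user may couple the queries differently for each file. The following lemma controls what this freedom can achieve.

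**Lemma 1.** Let $G_1,\dots,G_s$ be finite abelian groups, let $(w_\theta)$ be a finite family of homomorphisms defined on $\prod_iG_i$, and let $\sigma>0$. Suppose that all subgroups $T_i\le G_i$ satisfy
$$\sum_i\dim T_i\le\sigma\sum_\theta\dim w_\theta(T_1\times\dots\times T_s).$$
For each $\theta$, let $(\mu_1^\theta,\dots,\mu_s^\theta)$ be a random tuple of probability distributions on $G_1,\dots,G_s$. Suppose that, for each $i$, the law of $\mu_i^\theta$ does not depend on $\theta$. Then
$$\sum_i\mathbb E\,H(\mu_i)\le\sigma\sum_\theta\mathbb E\,H\big(w_\theta(\mu^\theta_1\otimes\dots\otimes\mu^\theta_s)\big).$$

*Proof.* Let $\nu=(\nu_\theta)$ be the laws of the tuples, and let $\Phi(\nu)$ be the left side minus the right side. The admissible $\nu$ form a weakly compact set, on which both sides are continuous. Among the maximizers of $\Phi$, choose one with the largest left side.

For each $\theta$, draw $\mu,\mu'$ independently from $\nu_\theta$. Then draw $X\sim\bigotimes\mu_i$ and $X'\sim\bigotimes\mu'_i$ independently, and put $Y=X+X'$. Let $\mu_i^+=\mu_i*\mu_i'$, and let $\mu_i^-$ be the conditional law of $X_i$ given $Y_i$. The law of $\mu_i^\pm$ depends only on the law of $\mu_i$, so we obtain admissible families $\nu^+$ and $\nu^-$.

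For fixed $\mu,\mu'$, the law of $Y$ is $\bigotimes\mu_i^+$, and the law of $X$ given $Y$ is $\bigotimes\mu_i^-$. Moreover,
$$H(X_i)+H(X_i')=H(Y_i)+H(X_i\mid Y_i),$$
$$H(w_\theta X)+H(w_\theta X')=H(w_\theta Y)+H(w_\theta X\mid w_\theta Y)\ge H(w_\theta Y)+H(w_\theta X\mid Y).$$
Hence $2\Phi(\nu)\le\Phi(\nu^+)+\Phi(\nu^-)$, and $\nu^+$ is also a maximizer.

We always have $H(\mu_i*\mu_i')\ge H(\mu_i)$. By the choice of $\nu$ and continuity, equality holds for all $\mu_i,\mu_i'$ in the support of their common law. Equality means that $\mu_i$ is invariant under translation by differences of elements of $\operatorname{supp}\mu_i'$. Taking $\mu_i'=\mu_i$ shows that $\mu_i$ is uniform on a coset of a subgroup. Taking general $\mu_i'$ shows that this subgroup $T_i$ is not random. The hypothesis now gives $\Phi(\nu)\le0$. ∎

### A. The Upper Bound for Every Linear MDS Code

**Theorem 2.** Every PIR scheme on a linear MDS array code has $R\le C^*$.

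*Proof.* Fix a $K$-set $\Gamma\subset[N]$. Given the queries and $A_\theta^\Gamma$, the vectors $\mathbf c_i$, $i\in\Gamma$, are independent, and each is uniform on a fibre of its answer. Let $\mu_i^\theta$ be this distribution. By privacy, its law does not depend on $\theta$.

The linear maps $w_\theta:\mathbf c_\Gamma\mapsto W_\theta$ are jointly injective, so Lemma 1 applies with $\sigma=1$:
$$K\ell-\beta(\Gamma)=\sum_{i\in\Gamma}H(\mathbf c_i\mid A^{(i)})\le\sum_\theta H(W_\theta\mid A_\theta^\Gamma).\tag{2}$$
Equivalently, $\sum_\theta I(W_\theta;A_\theta^\Gamma)\le\beta(\Gamma)$. Since $H(A_\theta^\Gamma)=\beta(\Gamma)$, inequality (1) yields
$$D\ge L+\frac1M\sum_\theta H(A^\Gamma_\theta\mid W_\theta)\ge L+\Big(1-\frac1M\Big)\beta(\Gamma).\tag{3}$$
The average of $\beta(\Gamma)$ over $\Gamma$ is $KD/N$, which proves the claim. ∎

### B. The Equality Case for $M\ge3$

We first show that a scheme of rate $C^*$ must be additive.

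**Lemma 3.** Suppose that a scheme on a systematic code has rate $C^*$. Then, for every server $j$ and every query of positive probability, the fibres of the answer are the cosets of an additive subgroup $T_j\le E$. For $i\le K<j$, the following hold.

(a) $T_i$ and $T_jB_{i,j}^{-1}$ are invariant under every $\Pi_{i,\eta}$.

(b) In a $\theta$-tuple, $T_i\Pi_{i,\eta}=T_jB_{i,j}^{-1}\Pi_{i,\eta}$ for all $\eta\ne\theta$.

(c) In a $\theta$-tuple, the map $(x_i)_i\mapsto(\sum_ix_iB_{i,j})_j$ is a bijection from $\bigoplus_{i\le K}T_i\Pi_{i,\theta}$ to $\bigoplus_{j>K}E/T_j$.

*Proof.* Equality holds in (1), (2) and (3) for every $\theta$ and $\Gamma$. Thus all $\beta_j$ equal one number $\beta$, the $N$ answers are independent, and $(W_\theta,A_\theta^{[K]})$ determines all answers. Equality in (2) for $\Gamma=[K]$ gives $H(\mathbf c_i\mid A^{(i)})=\sum_\eta H(W_{\eta,i}\mid A^{(i)})$ for each $i\le K$. Hence every fibre at server $i$ is a box $\prod_\eta F_\eta$ with $F_\eta\subseteq U_{i,\eta}$.

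For $j>K$, let $T_j$ be the group of translations that preserve the answer function, and put $T_{j,i,\eta}=T_jB_{i,j}^{-1}\cap U_{i,\eta}$. Consider a $\theta$-tuple with $\theta\ne\eta$. Moving $\mathbf c_i$ along the side $F_\eta$ of its fibre changes neither $W_\theta$ nor $A_\theta^{[K]}$, so it does not change the answer of server $j$. As $K\ge2$, the other systematic servers can give $\mathbf c_j$ any value. Therefore $F_\eta$ lies in a coset of $T_{j,i,\eta}$. Choosing some $\theta\neq\eta$ for each $\eta$ and using privacy, we get
$$\ell-\beta=\sum_\eta H(W_{\eta,i}\mid A^{(i)})\le\sum_\eta\mathbb E\dim T_{j,i,\eta}\le\mathbb E\dim T_j\le H(\mathbf c_j\mid A^{(j)})=\ell-\beta .$$

All three inequalities are therefore tight. The fibres at server $j$ are the cosets of $T_j$, we have $T_jB_{i,j}^{-1}=\bigoplus_\eta T_{j,i,\eta}$, and in a $\theta$-tuple each side $F_\eta$ with $\eta\neq\theta$ is a full coset of $T_{j,i,\eta}$. Every query to server $i$ occurs for every $\theta$. So its fibres are the cosets of a single group $T_i$, and (a) and (b) hold.

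The map in (c) is injective by correctness. By independence, the parity answers take all possible values as $(\mathbf c_i)_{i\le K}$ ranges over $\prod_iT_i$. By (a) and (b), the components with $\eta\neq\theta$ do not affect these answers. So the map is surjective. ∎

**Theorem 4.** Let $M\ge3$. If a scheme on a systematic code, with any pattern, has rate $C^*$, then $M\mid K$ and $r\le K/M$.

*Proof.* Change coordinates at each server so that $B_{i,K+1}=I$ and $B_{1,j}=I$ for all $i$ and $j$. Let $\mathcal R$ be the ring generated by all $B_{i,j}$ and $\Pi_{i,\eta}$. Write $T=T_{K+1}$. We use repeatedly that each possible query occurs in a $\theta$-tuple for every $\theta$.

*Step 1: every $T_j$ is an $\mathcal R$-module.* By (a), $T$ is invariant under all the projections. Given $\eta,\eta'$, choose $\theta\notin\{\eta,\eta'\}$ and a $\theta$-tuple containing $T$. By (a) and (b),
$$T\,\Pi_{i,\eta}B_{i,j}\Pi_{1,\eta'}\subseteq T_j\Pi_{1,\eta'}=T\,\Pi_{1,\eta'}\subseteq T .$$
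Summing over $\eta,\eta'$ gives $TB_{i,j}\subseteq T$, so $T$ is a module.

For any other server $j$, put $i=j$ if $j\le K$ and $i=1$ otherwise. For $\alpha\in\mathcal R$, a $\theta$-tuple containing $T_j$ with $\theta\notin\{\eta,\eta'\}$ gives
$$T_j\Pi_{i,\eta}\alpha\Pi_{i,\eta'}=T\,\Pi_{i,\eta}\alpha\Pi_{i,\eta'}\subseteq T\,\Pi_{i,\eta'}\subseteq T_j .$$
So $T_j$ is a module as well, and $B_{i,j}^{-1}$ can be dropped from (b).

*Step 2: the projections commute with $\mathcal R$.* In a $\theta$-tuple we have
$$T_i(I-\Pi_{i,\theta})=T_i\cap\bigcap_{j>K}T_j\qquad(i\le K).$$
The inclusion $\subseteq$ follows from (b). If $x$ lies in the right side, then $x\Pi_{i,\theta}$ is in the kernel of the map in (c), so it is zero. This proves $\supseteq$.

The left side is thus a module for every $\theta$. Intersecting over $\theta\neq\eta$ shows that $T_i\Pi_{i,\eta}$ is a module, and by (b) so is $T\,\Pi_{i,\eta}$. Hence $\Pi_{i,\eta}$ commutes with $\mathcal R$ on every possible $T$. These groups generate $E$: by (c), $E=T+\sum_iT_i\Pi_{i,\theta}$, and by (b), applied to another file, each $T_i\Pi_{i,\theta}$ lies in some possible $T$.

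*Step 3: counting.* By Step 2, $E$ is the direct sum of the spaces $E_\tau=\bigcap_iU_{i,\tau(i)}$ over all maps $\tau:[K]\to[M]$. All $T_j$ and $B_{i,j}$ respect this sum. Fix $\tau$ with $E_\tau\ne0$, and put $T_j'=T_j\cap E_\tau$.

In a $\theta$-tuple, (b) gives $T_i'=T_j'$ whenever $\tau(i)\ne\theta$ and $j>K$. So $\kappa=\mathbb E\dim T_j'$ is the same for all $j\in[N]$. Now (c) gives
$$|\tau^{-1}(\theta)|\,\kappa=r(\dim E_\tau-\kappa)\quad\text{for every }\theta .$$
Thus $\kappa>0$, and all the sets $\tau^{-1}(\theta)$ have the same size $t$. Hence $K=Mt$.

In a $\theta$-tuple, the groups $T_j'$ with $j>K$ coincide. If $\tau(i)=\theta$, injectivity in (c) therefore forces $T_i'\cap T_j'=0$. So $2\kappa\le\dim E_\tau=(t+r)\kappa/r$, that is, $r\le t$. ∎

### C. The Upper Bound for $M=2$, $K=2t+1$ and $N=K+1$

Define the *imbalance* of the pattern by
$$\delta=\max_{\theta\in[2],\ J\subseteq[K],\ |J|=t+1}\Big(\frac1\ell\sum_{i\in J}p_{\theta,i}-t\Big)_+\in\Big[0,\frac12\Big],$$
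and put $\Delta=\dfrac{2\delta}{K(K+2)(t+2)}$.

**Theorem 5.** For these parameters, every scheme on a systematic code of imbalance $\delta$ satisfies
$$\frac1R\ge\frac1{C^*}+\frac{\Delta}{K+2}.$$

*Proof.* By Theorem 2 we may assume that $\delta>0$, and by symmetry that the maximum occurs at $\theta=1$. Let $g_j$ be the map $W_1\mapsto\mathbf c_j$ obtained by setting $W_2=0$. For an additive subgroup $X\le\mathbb F_q^L$, put $\rho(X)=\sum_j\dim(Xg_j)$. This function is submodular and at most $L+\ell$.

Let $\psi$ be the upper concave envelope of the points $(\rho(X),\dim X)$, extended by the constant $L$ up to $L+\ell$. Choose a subgroup at each vertex of the envelope. These subgroups form a chain, as in the Harder–Narasimhan filtration [12]. To see this, suppose that the vertices of $X$ and $X'$ are exposed by slopes $\sigma>\sigma'>0$. By submodularity, $X\cap X'$ also maximizes $\dim-\sigma\rho$. It therefore has the same dimension as $X$, so $X\subseteq X'$.

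Write the chain as $0=X_0\subset\dots\subset X_m=\mathbb F_q^L$, with slopes $\sigma_1>\dots>\sigma_m>0$. For $X_{k-1}\le X\le X_k$,
$$\dim X-\dim X_{k-1}\le\sigma_k\big(\rho(X)-\rho(X_{k-1})\big).$$
This is the hypothesis of Lemma 1 for $s=1$, the group $X_k/X_{k-1}$, and the maps induced by the $g_j$.

Put $Z_k=(W_2,\,W_1\bmod X_k)$ and $h_k=\sum_jH(A^{(j)}\mid Z_k)$. Apply Lemma 1 to each conditional law of $Z_{k-1}$ given $(Z_k,A_2^{[N]})$, and drop some conditioning on the right:
$$H(Z_{k-1}\mid Z_k,A_2^{[N]})\le\sigma_k\sum_jH(\mathbf c_j\bmod X_{k-1}g_j\mid Z_k,A^{(j)}).$$
With the answers removed from both sides, this is an equality. Also, given $Z_{k-1}$, the vector $\mathbf c_j$ is uniform on a coset of $X_{k-1}g_j$. Subtracting therefore gives
$$I(Z_{k-1};A_2^{[N]}\mid Z_k)\ge\sigma_k(h_k-h_{k-1}).$$
We have $h_0=0$, and correctness for $W_1$ gives $h_k\ge\dim X_k$. By (1) and summation by parts,
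$$D-L\ge\sum_k\sigma_k(\dim X_k-\dim X_{k-1})=\int_0^{L+\ell}(\psi')^2=\bar\sigma L+\int_0^{L+\ell}(\psi'-\bar\sigma)^2,$$
where $\bar\sigma=\frac{L}{L+\ell}=\frac K{K+2}$. Note that $1+\bar\sigma=1/C^*$.

Let $J$ attain $\delta$. The $t+1$ spaces $U_{i,1}B_{i,N}$, $i\in J$, have total dimension $(t+\delta)\ell$, so they share a subspace of dimension $\delta\ell$. Let each $W_{1,i}$, $i\in J$, range over the preimage of this subspace, and set the rest of $W_1$ to zero. This gives a group $X$ with $\dim X=(t+1)\delta\ell$ and $\rho(X)=(t+2)\delta\ell$. Then $\dim X-\bar\sigma\rho(X)=\delta\ell/(K+2)$. By the Cauchy–Schwarz inequality on $[0,\rho(X)]$, the last integral is at least $\delta\ell/((K+2)^2(t+2))$. Dividing by $L=K\ell/2$ completes the proof. ∎

### D. The Upper Bound for the Shared Pattern

Let $K=Mt+1$ and $n=t+r$, and define $R(\gamma)$ by
$$\frac1{R(\gamma)}=\frac{N-1}{n}+\frac{(M-1)r}{Kn}\,\gamma .$$
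Let $\chi_\theta$ be the set of $t$ servers filled by $W_\theta$, and let $\chi_0$ be the set of parity servers. Put $U_\theta=U_{K,\theta}$ and $h=\dim U_\theta=L/K$.

**Theorem 6.** Suppose that $r\le t$ and $(M-2)r\le t$. Every scheme on a scalar MDS code with the shared pattern has $R\le R\big(\frac{t+1}{n+1}\big)$. If $r=1$, this holds for every systematic MDS code with the shared pattern.

*Proof.* If $r=1$, a change of coordinates at the servers other than $K$ makes the code scalar. So assume that the code is scalar. Let $Z_\eta$ consist of all stored symbols outside the coordinates of $U_\eta$, and put
$$g_{j,\eta}=H(A^{(j)}\mid Z_\eta),\qquad e_{j,\eta}=(g_{j,\eta}-g_{K,\eta})_+,\qquad b_\theta=I(A^{(K)};W_{\theta,K}).$$
Let $g$ and $b$ be the averages of $g_{K,\eta}$ and $b_\eta$ over $\eta\in[M]$. Let $e$ and $e'$ be the averages of $e_{j,\eta}$ over $\eta\in[M]$ and over $j\in\chi_\eta$ and $j\in\chi_0$, respectively. Let $u$ be the average of $\beta_j$ over $j<K$.

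Take distinct $\theta,\eta\in[M]$, an $r$-set $J$ with $J\subseteq\chi_\eta$ or $J=\chi_0$, and $j\in J$. Put $\Lambda=[N]\setminus(\chi_\theta\cup J\cup\{K\})$ and $Y=(W_\theta,\mathbf c_\Lambda)$. The $K$ servers outside $J$ store independent data, so (1) gives
$$D-L\ge\beta(\Lambda)+(\beta_K-b_\theta)+H(A_\theta^{(j)}\mid Y,A_\theta^{(K)}).$$
Given $(Y,Z_\eta)$, the $U_\eta$-component of $\mathbf c_j$ is a constant plus a multiple of the uniform vector $W_{\eta,K}$. The multiplier is nonzero by the MDS property. Conditioning also on $Z_\eta$ therefore shows that the last term is at least $e_{j,\eta}$. Thus $\beta(\chi_\theta)+\beta(J)+b_\theta\ge L+e_{j,\eta}$, and averaging gives
$$nu+b\ge L+e,\qquad tu+\beta(\chi_0)+b\ge L+e'.\tag{4}$$

Given $Z_\eta$ and the other files, $W_\eta$ has entropy $(t+1)h$, and only the servers in $\chi_\eta\cup\chi_0\cup\{K\}$ have non-constant answers. Correctness gives
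$$(t+1)h\le(n+1)g+te+re'.\tag{5}$$
Since the parts of $\mathbf c_K$ are independent, we also have
$$\beta_K\ge g+(M-1)b,\qquad b\le g.\tag{6}$$

Put $w=(M-1)t/n$ and $\lambda=(M-1)r/n=M-1-w$. The hypothesis $(M-2)r\le t$ says that $\lambda\le1$. By (4) and (6),
$$D=\big(tu+\beta(\chi_0)\big)+wnu+\beta_K\ge(1+w)L+g-(1-\lambda)b+we+e'\ge(1+w)L+\lambda g+we+e'.$$
We have $\lambda t/(n+1)\le w$ and $\lambda r/(n+1)\le1$. So (5) gives $D\ge(1+w)L+\lambda h\frac{t+1}{n+1}$. This is the claim, because $1+w=(N-1)/n$. ∎

## IV. Constructions

### A. An Example for $(M,N,K)=(2,4,3)$

**Example 1.** Let $W_1=(a_{x,i})$ and $W_2=(b_{x,i})$ be binary arrays with $x\in[5]$ and $i\in[3]$. Let $\mathbf v_1,\mathbf v_2,\mathbf v_3$ be the nonzero vectors of $\mathbb F_2^2$, and put $\mathbf v_4=\mathbf v_1$. In row $x$, server $i\le3$ stores $(a_{x,i},b_{x,i})$, and server 4 stores $\sum_i(a_{x,i}\mathbf v_i+b_{x,i}\mathbf v_{i+1})$. Any two of $\mathbf v_1,\mathbf v_2,\mathbf v_3$ are independent, so the code is MDS.

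To retrieve $W_1$, the user draws a uniform permutation $\pi$ of $[5]$ and requests the following sets of rows.

| Server | Symbols | Rows |
|---|---|---|
| $i\le3$ | $a_{x,i}$ | $\pi(i),\pi(4),\pi(5)$ |
| $i\le3$ | $b_{x,i}$ | $\pi(1),\pi(2),\pi(3)$ |
| $4$ | both parity bits | $\pi(1),\pi(2),\pi(3)$ |

For $W_2$, the roles of $a$ and $b$ are exchanged. In row $\pi(i)$ with $i\le 3$, two desired bits are missing, and the parity determines them. Server 4 sees a uniform 3-set. Each other server sees a uniform pair of 3-sets that meet in one point. So the scheme is private, and its rate is $15/24=5/8=C^*$.

By Theorem 6, no code with the shared pattern allows a rate above $18/29<5/8$. Thus the capacity does depend on the pattern.

### B. Construction for Two Files

We use three base patterns with $\ell=2$ and $L=K$. Each is specified by its first row, and exponents denote repetition.

- $\mathcal P_1=(2^t,0^t)$, for $K=2t$ and any $r$.
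- $\mathcal P_2=(2^t,1,0^t)$, for $K=2t+1$ and $r\ge2$.
- $\mathcal P_3=(2^{t-1},1,1,1,0^{t-1})$, for $K=2t+1$ and $r=1$.

Let $G_j$ and $G_j'$ be $K\times2$ matrices. For $j\le K$, they place the symbols of the first and second file as the pattern prescribes, so each column is zero in one of the two. For $j>K$ their entries are free. We work over the algebraic closure of $\mathbb F_q$.

**Lemma 7.** For each base pattern there are integers $b,m$ with $b/m=K/(K+2r)$, parity matrices $G_j$, and $b\times m$ matrices $S_1,\dots,S_N$ such that $V\mapsto(S_jVG_j)_{j\in[N]}$ is injective on $m\times K$ matrices $V$. The same holds for the $G_j'$, with the same $b$ and $m$.

*Proof.* The second row of each pattern is a permutation of the first, so it suffices to treat the $G_j$. Call server $j$ *full* or *half* if $G_j$ has two or one nonzero columns, respectively. Parity servers are full. If $G_j=0$, then $S_j$ is arbitrary.

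We require that any $K$ nonzero columns be independent. For $\mathcal P_2$ we also require that, on the three-dimensional common kernel of any $t-1$ full servers, the kernels of any three further full servers be independent lines. Generic columns satisfy both conditions. A change of basis preserves them and puts the systematic columns in the prescribed form.

Each row of $S_j$ *reads* one linear combination of the rows of $V$ at server $j$. A row of $V$ is determined once it has been read at servers with $K$ nonzero columns in total.

For $\mathcal P_1$ there are $m=t+r$ full servers. Order them cyclically, and read row $x$ at the $t$ consecutive servers starting from the $x$th. Then $b=t$.

For $\mathcal P_3$ there are $t$ full and three half servers. For each full server, read two new rows at all the other full and half servers. For each half server, read one new row there and at all full servers. Then $m=K+2$ and $b=K$.

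For $\mathcal P_2$ there are $n=t+r\ge t+2$ full servers and one half server. We use two operations.

- Read one new row at the half server and at $t$ full servers.
- Read two new rows $\mathbf v,\mathbf v'$ at $t-1$ full servers. Read $\mathbf v$, $\mathbf v'$ and $\mathbf v+\mathbf v'$ at three further full servers, one at each.

If all results of the second operation vanish, then $\mathbf v$, $\mathbf v'$ and $\mathbf v+\mathbf v'$ lie on three independent lines, so $\mathbf v=\mathbf v'=0$. Hence both operations determine their rows.

Perform the first operation $K$ times and the second $r$ times. This handles $K+2r$ rows, with $K$ reads at the half server and $Kt+rK=nK$ reads at the full servers in total. Repeat it under all $n$ cyclic shifts of the full servers. Then $m=n(K+2r)$ and $b=nK$. ∎

**Construction A (two files).** Subscripts of $S$, $V$ and $V'$ are taken modulo $N$.

- *Storage.* Let $W_1=(V_x)_{x\in\mathbb Z_N}$ and $W_2=(V'_x)_{x\in\mathbb Z_N}$ consist of $m\times K$ matrices. Server $j$ stores $\mathbf c_{j,x}=V_{x+j}G_j+V'_xG'_j$ for all $x$.
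- *Query phase.* Draw $a\in\mathbb Z_N$ uniformly. Send $a_j=a$ to server $j$ if $\theta=1$, and send $a_j=a+j$ if $\theta=2$.
- *Response phase.* Server $j$ returns $S_{x+a_j}\mathbf c_{j,x}$ for all $x$.

**Theorem 8.** Over a finite extension of $\mathbb F_q$, the matrices can be chosen so that Construction A is a PIR scheme of rate $C^*$ on a systematic MDS code. Hence $\mathcal P_1$, $\mathcal P_2$ and $\mathcal P_3$ attain $C^*$ for their stated parameters.

*Proof.* We require that the code be MDS and that, for every $z\in\mathbb Z_N$, the maps
$$V\mapsto(S_{z-j}VG_j)_j\qquad\text{and}\qquad V\mapsto(S_{z+j}VG_j')_j\tag{7}$$
be injective. These are finitely many Zariski-open conditions on the free entries, so it suffices to satisfy each one separately. Lemma 7 does this for (7).

For a $K$-set $\Gamma$, put the cyclic shift in triangular form. The determinant of the encoding map onto $\Gamma$ is then a product of determinants of matrices with block columns $\binom{\omega^jG_j}{G_j'}$, $j\in\Gamma$, where $\omega^N=1$. In each of these, the systematic columns are nonzero multiples of distinct unit vectors, and the other columns are free. So each factor is a nonzero polynomial.

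Every $a_j$ is uniform, which gives privacy. For $\theta=1$, the systematic answers reveal $S_{x+a}V_x'$ for all $x$. After cancelling these terms, the user has $S_{y+a-j}V_yG_j$ for all $y$ and $j$, and (7) gives $W_1$. For $\theta=2$, the systematic answers reveal $S_{y+a}V_y$ for all $y$. After cancellation the user has $S_{x+a+j}V'_xG'_j$, and (7) gives $W_2$.

Finally, the file size is $NmK$ and $2N^2b$ symbols are downloaded. The rate is $(K+2r)/(2N)=C^*$. ∎

### C. Construction for the Shared Pattern

**Construction B ($K=Mt+1$, $r\le t$).** Use any scalar MDS code and the notation of Section III-D, with $h=n(n+1)$.

- *Preparation.* For each $\eta\in[M]$, independently draw a uniform ordered basis of $U_\eta$. Name its vectors $\mathbf x^\eta_{a,k}$ and $\mathbf y^\eta_a$, where $a,k\in[n]$. For $a\in[n]$ put
$$X_a^\eta=\langle\mathbf x^\eta_{a,k}:k\in[n]\rangle,\qquad Y_a=\langle\mathbf y_a^\eta-\mathbf y_a^{\eta'}:\eta,\eta'\in[M]\rangle .$$
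For the desired file, also put $X_0^\theta=\langle\mathbf y^\theta_k+\mathbf x^\theta_{n,k}:k\in[n]\rangle$. Then
$$E=X_0^\theta\oplus\bigoplus_{a=1}^n\Big(Y_a\oplus\bigoplus_\eta X_a^\eta\Big).\tag{8}$$
Let $T$ be the sum of the summands with $a>t$.
- *Query phase.* Each server $j$ is sent a subspace $T_j$, without a basis.
  - The $i$th server of $\chi_\theta$ gets the sum of two groups of summands. The first consists of the $X_a^\theta$ with $0\le a\le t$ and $a\equiv i,\dots,i+r-1\pmod{t+1}$. The second consists of the $Y_a$ and $X_a^\eta$, $\eta\ne\theta$, with $a\in[t]$ and $a\equiv i,\dots,i+r-1\pmod t$.
  - Server $K$ gets the sum of the $X_a^\theta$ with $0\le a<r$ and the $X_a^\eta$ with $\eta\neq\theta$ and $a>t$.
  - Every other server gets $T$.
- *Response phase.* Server $j$ returns $\mathbf c_j\bmod T_j$.

**Theorem 9.** For $r\le t$, Construction B is a PIR scheme of rate $R\big(\frac{t+1}{n+1}\big)$. If also $(M-2)r\le t$, this is the capacity of every scalar MDS code with the shared pattern and $L=Kn(n+1)$. If moreover $r=1$, it is the capacity over all systematic MDS codes with that pattern.

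*Proof.* A server reveals the components of $\mathbf c_j$ on those summands of (8) that are not in $T_j$. Each summand outside $T$ is withheld by exactly $r$ servers. Since the code is scalar and MDS, the user recovers $\mathbf c_j\bmod T$ for all $j$. For $j\in\chi_\theta$ we have $T_j\cap T=0$, and $T_K\cap T\subseteq\bigoplus_{\eta\ne\theta}U_\eta$. Hence $W_\theta$ is recovered.

Each $T_j$ is uniform on its orbit under $\prod_\eta GL(U_\eta)$. For $j\ne K$, it is spanned by $rn$ vectors from each $U_\eta$ and by $r$ of the spaces $Y_a$. The $rn+r$ vectors of $U_\eta$ involved are linearly independent. All subspaces of this form lie in one orbit. The space $T_K$ is a sum of $rn$-dimensional subspaces of the $U_\eta$, and these also form one orbit. Neither orbit depends on $\theta$, so the scheme is private.

The file size is $L=Kn(n+1)$. We have $\dim T_j=r(Mn+M-1)$ for $j\neq K$ and $\dim T_K=Mrn$. The download is therefore
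$$(N-1)\big(Mt(n+1)+r\big)+Mn(t+1)=(N-1)K(n+1)+(M-1)r(t+1).$$
This gives the stated rate, and Theorem 6 gives optimality. ∎

### D. Arbitrary Storage Patterns

**Theorem 10.** Let $N>K\ge2$, and let $\mathcal P$ be any storage pattern.

(i) If $M\ge3$, then $\mathcal P$ attains $C^*$ if and only if $M\mid K$ and $N\le K+K/M$.

(ii) If $M=2$, and either $K$ is even or $N\ge K+2$, then $\mathcal P$ attains $C^*$.

(iii) If $M=2$, $K=2t+1$ and $N=K+1$, then $\mathcal P$ attains $C^*$ if and only if $\delta=0$. More precisely,
$$\frac{\Delta}{K+2}\le\frac1{C^{(s)}(a\mathcal P)}-\frac1{C^*}\le\frac{\Delta}{t+1},$$
where the left inequality holds for every $a$ and the right one for some $a$.

*Proof.* If two codes are stored side by side and their schemes are run independently, the patterns, file sizes and downloads add. We may also permute the systematic servers. Suppose, then, that $\mathcal P/\ell$ is a rational convex combination of normalized patterns. Some multiple of $\mathcal P$ then has a scheme whose value of $1/R$ is the same combination of their values.

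(i) Necessity is Theorem 4. If $K=Mt$, the normalized patterns form a transportation polytope with row sums $t$ and column sums $1$. Its vertices are integral, so they are column permutations of the block pattern. For $r\le t$, that pattern achieves rate $C^*$ with $\ell=r+t$ and $q\ge N$ [5, Construction 1].

(ii) The first row $\mathbf p$ of $\mathcal P/\ell$ lies in $\{\mathbf p\in[0,1]^K:\sum_ip_i=K/2\}$. The vertices of this polytope are the permutations of $(1^t,0^t)$ for $K=2t$, and of $(1^t,\frac12,0^t)$ for $K=2t+1$. Apply Theorem 8 to $\mathcal P_1$ or $\mathcal P_2$.

(iii) The left inequality is Theorem 5. For the right one, note that any $t+1$ entries of $\mathbf p$ sum to at most $t+\delta$. By the same bound for the second file, they sum to at least $1-\delta$. Hence any $t$ entries sum to at most $t-\frac12+\delta$. So $\mathbf p$ is majorized by
$$\big(1^{t-1},\tfrac12+\delta,\tfrac12,\tfrac12-\delta,0^{t-1}\big)=2\delta\big(1^t,\tfrac12,0^t\big)+(1-2\delta)\big(1^{t-1},\tfrac12,\tfrac12,\tfrac12,0^{t-1}\big).$$
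A vector majorized by another is a convex combination of its permutations [13], and here the coefficients can be taken rational. The last vector is $\mathcal P_3$ normalized, which attains $C^*$. The vector $(1^t,\frac12,0^t)$ is a permutation of the shared pattern. For it, Theorem 9 gives
$$\frac1R-\frac1{C^*}=\frac1{K(K+2)(t+1)(t+2)} .$$
Multiplying by $2\delta$ gives the right inequality. ∎

### E. Comparison

For the shared pattern, Construction 3 of [5] has rate $R(1)$, and $C^*=R\big(\frac{Mt+1}{Mn+1}\big)$. Since $R(\gamma)$ is decreasing,
$$R(1)<R\Big(\frac{t+1}{n+1}\Big)<C^*<\frac{n}{N-1}<\frac{Kn}{(K-1)(N-1)} .$$
The last expression is the upper bound of [5] for this pattern. Its authors suspected that it is not tight in general, and Theorem 2 shows that it never is.

**Table II.** Rates for $K=Mt+1$.

| $(M,N,K)$ | $C_\oplus$ [3] | Scheme of [5] | Construction B | $C^*$ | Upper bound of [5] |
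|---|---|---|---|---|---|
| $(2,4,3)$ | $4/7$ | $3/5$ | $18/29$ | $5/8$ | $1$ |
| $(2,7,5)$ | $7/12$ | $5/8$ | $25/39$ | $9/14$ | $5/6$ |

The value $C^*$ is attained in both rows. In the first row this requires a different pattern. In the second row the shared pattern suffices, but the code cannot be scalar.

Theorem 2 also limits the benefit of joint coding. With $x=Mr/K$,
$$\frac{C^*}{C_\oplus}=\Big(1-\big(1+\tfrac xM\big)^{-M}\Big)\Big(1+\frac1x\Big)\le(1-e^{-x})\Big(1+\frac1x\Big),$$
and the maximum of the right side is about $1.2984$. The schemes of [5] approach a gain of $26.42\%$ over separate coding, and no linear MDS code can give $30\%$.

## V. Conclusion

We proved that $1-(1-\frac1M)\frac KN$ bounds the PIR rate of every linear joint MDS code, and we determined which systematic storage patterns attain it. Whether it is attained depends on the pattern only for two files, odd $K$ and a single parity server. We also found the exact capacity of scalar codes with the shared pattern when $r\le t$ and $(M-2)r\le t$.

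Several questions remain open. Theorem 4 rules out rate $C^*$ at each finite file size, but it gives no gap that is uniform in the file size. For $M\ge3$, the capacity of the shared pattern over all array codes is not determined here when $r\ge2$ or $t<M-2$. Finally, the proof of Theorem 2 uses linearity of the storage code, and we do not know whether this assumption can be removed.
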